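# Optimal Sketch Sizes for Generic Lipschitz Losses via $p$-Sparsified Cauchy Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast sketches for kernel machines are usually designed to imitate the Gaussian sketch, which is taken as the reference for accuracy. We ask whether this is the right reference when the loss is only Lipschitz, and show that it is not. We replace the nonzero entries of a $p$-sparsified sketch by Cauchy variables. For every bounded kernel and every input distribution, the resulting sketch attains an excess risk of order $n^{-1/2}$ with the smallest possible exponent for its size $s$. The competitors include all methods that choose their features without the labels, even those that know the input distribution. The sketch itself is oblivious, reads at most $\sqrt{ns}$ columns of the Gram matrix on average, and handles single and multiple outputs. Standard sketches do not share this optimality. For the Gaussian kernel with Student inputs, Gaussian sketches need polynomially more rows. On another family of problems $O(\log n)$ Cauchy rows suffice, while sparsified Gaussian and Rademacher sketches of any density, leverage score sampling and exact kernel PCA all fail with $o(n^{1/8})$ rows.

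## 1 Introduction

A sketched kernel machine searches for its predictor in the span of $s$ linear combinations of the $n$ training features. For the square loss, Gaussian combinations give optimal rates once $s$ reaches the statistical dimension (Yang et al., 2017). El Ahmad et al. (2023) extended the analysis to generic Lipschitz losses, which cover robust and quantile regression. They also introduced $p$-sparsified sketches, in which each Gaussian or Rademacher entry is kept with probability $p$. Null columns can then be discarded, so that part of the Gram matrix is never computed. Sparsity is viewed there as a way to trade some of the accuracy of the Gaussian sketch for speed.

Their analysis, like that of Nyström methods for convex losses (Della Vecchia et al., 2021, 2024), passes through the $L^2$ norm and hence through the eigenvalues of the kernel. A Lipschitz loss, however, only charges an $L^1$ error. We ask what this difference means for the design of the sketch:

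> *Which law should the nonzero entries of a $p$-sparsified sketch follow for a generic Lipschitz loss? Is one law right for all kernels and all inputs?*

A diagonal kernel $k(x,x')=b_x^2\mathbb 1\{x=x'\}$ suggests the answer. If the point $x$ has mass $w_x$, ignoring it can cost $w_xb_x$ in risk. Uniform sub-sampling ranks the points by $w_x$. Eigenvalues rank them by $\sqrt{w_x}\,b_x$, and so do Gaussian sketches, since a sum of $N$ Gaussian entries has scale $\sqrt N$. To obtain the ranking $w_xb_x$, a sum of $N$ entries should have scale $N$. This is the stability property of the Cauchy law.

**Contributions.** We prove that this choice works for all bounded kernels.

- We identify the $L^1$ quantities that govern the sketch size for Lipschitz losses, through an excess risk bound and a lower bound valid for every label-free choice of features (Section 2).
- We show that $p$-sparsified Cauchy sketches attain the exponent of this lower bound for each kernel and each input distribution. The density $p=1/\sqrt{ns}$ always suffices, and cannot be lowered in general (Section 3).
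- We prove polynomial and exponential gaps between Cauchy sketches and the standard ones. These gaps hold for every estimator in the sketched space (Section 4).

**Notation.** The RKHS of $k$ is $\mathcal H$, its norm is $\|\cdot\|$, and $\phi(x)=k(\cdot,x)$. Distances and orthogonality refer to $\mathcal H$ unless stated otherwise, and $\Pi_V$ is the orthogonal projection onto $V$. The data $(x_j,y_j)_{j\le n}$ are i.i.d. copies of $(X,Y)$, and $\|f\|_1=\mathbb E|f(X)|$. The true and empirical risks are $\mathcal R(f)=\mathbb E\,\ell(f(X),Y)$ and $\mathcal R_n(f)$. The letters $c,C$ denote positive universal constants whose values may change.

## 2 Sketching Kernel Machines in the $L^1$ Norm

This section reduces the choice of a sketch to an approximation problem in $L^1(P_X)$.

### 2.1 Scalar Kernel Machines

**Assumption 1.** The kernel is measurable, $\mathcal H$ is separable, and $k(x,x)\le\kappa$ for all $x$.

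**Assumption 2.** For all $y$, the map $\ell(\cdot,y)$ is convex and $L$-Lipschitz, and $\mathbb E|\ell(0,Y)|<\infty$.

Both assumptions are in force throughout.

**Definition 1 (Sketched estimator).** For $S\in\mathbb R^{s\times n}$, let $z_i=\sum_jS_{ij}\phi(x_j)$ and $\mathcal H_S=\operatorname{span}(z_1,\dots,z_s)$. Given $\lambda>0$, the sketched estimator $\tilde f_s$ minimizes $\mathcal R_n(f)+\frac\lambda2\|f\|^2$ over $\mathcal H_S$.

**Definition 2 ($L^1$ radius and mean residual).** For a finite-dimensional subspace $V\subset\mathcal H$, let
$$\rho(V)=\sup\{\|f\|_1:\ f\perp V,\ \|f\|\le1\},\qquad \tau(V)=\mathbb E\operatorname{dist}(\phi(X),V).$$
We write $\rho_r,\tau_r$ for their infima over $\dim V\le r$. We write $\hat\rho(V),\hat\tau(V)$ when $P_X$ is replaced by the empirical measure of the inputs.

The radius controls the cost of sketching. The next bound follows from standard arguments, and needs no assumption on the norm of $\tilde f_s$.

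**Proposition 1.** For any random sketch $S$ and any $f\in\mathcal H$,
$$\mathbb E\,\mathcal R(\tilde f_s)-\mathcal R(f)\le L\|f\|\,\mathbb E\hat\rho(\mathcal H_S)+\frac\lambda2\|f\|^2+\frac{\pi L^2\kappa}{\lambda n}.$$

We will compare sketches with a much larger class of methods.

**Definition 3 (Label-free subspace).** A label-free subspace is a random finite-dimensional subspace $\mathcal W\subset L^1(P_X)$ built from $k$, $P_X$, the inputs and independent randomness. Its error is
$$\mathcal E(\mathcal W)=\sup_{\|f\|\le1}\ \mathbb E\inf_{h\in\mathcal W}\|f-h\|_1 .$$

Oblivious sketches, Nyström methods with any unsupervised choice of landmarks, kernel PCA and random features all give label-free subspaces. For the absolute loss and $Y=f(X)$, the excess risk of $h$ equals $\|f-h\|_1$. Hence $\mathcal E(\mathcal W)$ bounds from below the worst-case excess risk of *every* estimator with values in $\mathcal W$.

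**Theorem 1.** For every kernel, every $P_X$, and every label-free subspace of dimension at most $s$,
$$\mathcal E(\mathcal W)\ge c\,\rho_{Cs},\tag{1}$$
where $C$ is an integer. Moreover, for every $r\ge1$,
$$\tau_r\le\sqrt\pi\,\sum_{m\ge0}\sqrt{2^mr}\;\rho_{2^mr}.\tag{2}$$

*Proof sketch.* A maximal volume argument and the existence of large Euclidean sections in $L^1$ give a subspace of dimension $2s$ on which $\|f\|_1\ge c\rho_{Cs}\|f\|$. No space of dimension $s$ approximates a random element of its ball. For (2), we decompose $\phi(x)$ along nearly optimal subspaces of doubling dimensions. ∎

By (2), a decay $\rho_r=O(r^{-\alpha})$ with $\alpha>1/2$ implies $\tau_r/\sqrt r=O(r^{-\alpha})$. It is thus enough to find a sketch with $O(r)$ rows whose radius is of order $\tau_r/\sqrt r$.

### 2.2 Matrix-valued Kernel Machines

Let $\mathcal K=kM$, with $M\in\mathbb R^{d\times d}$ positive definite, and let the loss be Lipschitz for the Euclidean norm. The elements of the RKHS $\mathcal H_{\mathcal K}$ are the functions $f=M^{1/2}(f_1,\dots,f_d)^\top$ with $f_l\in\mathcal H$, and $\|f\|^2=\sum_l\|f_l\|^2$. The sketched estimator of El Ahmad et al. (2023) constrains every $f_l$ to lie in $\mathcal H_S$. The scalar radius still governs its risk.

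**Proposition 2.** For any random sketch $S$ and any $f\in\mathcal H_{\mathcal K}$,
$$\mathbb E\,\mathcal R(\tilde f_s)-\mathcal R(f)\le L\sqrt{\tfrac\pi2\|M\|_{\rm op}}\;\|f\|\,\mathbb E\hat\rho(\mathcal H_S)+\frac\lambda2\|f\|^2+\frac{\pi L^2\kappa\operatorname{Tr}(M)}{\lambda n}.$$

## 3 $p$-Sparsified Cauchy Sketches

**Definition 4.** Let $p\in(0,1]$. A $p$-Sparsified Cauchy ($p$-SC) sketch has entries $S_{ij}=B_{ij}\xi_{ij}$. The $B_{ij}$ are Bernoulli variables of parameter $p$, the $\xi_{ij}$ are standard Cauchy variables, and all are independent of each other and of the data.

No normalization is needed, since only $\mathcal H_S$ matters. Taking the $\xi_{ij}$ Rademacher or Gaussian gives the $p$-SR and $p$-SG sketches of El Ahmad et al. (2023). Those are analyzed through $K$-satisfiability, which asks for a near isometry on the leading eigenspace of the Gram matrix. Our main result uses neither isometries nor eigenspaces.

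**Theorem 2.** Let $C_0=6400$. Fix the inputs and a subspace $V\subset\mathcal H$ of dimension at most $r$, where $r\ge1$. Let $S$ be a $p$-SC sketch with $s\ge C_0r$ rows, and set
$$\Gamma=\frac1{\sqrt s}\left(\hat\tau(V)+\frac{\sqrt\kappa}{np}\right).$$
Then $\mathbb E\hat\rho(\mathcal H_S)\le C\Gamma+\sqrt\kappa\,e^{-s/C_0}$. Furthermore, for any $\delta\in(0,1)$, with probability at least $1-\delta-e^{-s/C_0}$,
$$\hat\rho(\mathcal H_S)\le C\Gamma\sqrt{\log(e/\delta)}.$$

*Proof sketch.* In a Hilbert space, the norm of a Cauchy combination of vectors is typically of the order of the sum of their norms. So, while the mean residual of the current rows is much larger than that of $V$, a new row has a constant probability of being close to $V$ and far from the previous rows. On the other hand, at most $2r$ rows can be close to $V$ and far from all the others, so exchangeability makes this event rare. Hence the first half of the rows already matches the mean residual of $V$, up to a constant and the term $\sqrt\kappa/(np)$. A truncated empirical process argument on the second half converts the mean residual into a radius and gains the factor $1/\sqrt s$. ∎

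**Corollary 1.** Let $r\ge1$, $s\ge C_0\max(r,\log n)$, $p\ge1/\sqrt{ns}$ and $\lambda=(L/R)\sqrt{\kappa/n}$. With a $p$-SC sketch,
$$\mathbb E\,\mathcal R(\tilde f_s)-\inf_{\|f\|\le R}\mathcal R(f)\le CLR\left(\frac{\tau_r}{\sqrt s}+\sqrt{\frac\kappa n}\right).\tag{3}$$
For $\mathcal K=kM$, the same holds with $\tau_r$ replaced by $\|M\|_{\rm op}^{1/2}\tau_r$, and $\kappa$ by $\kappa\operatorname{Tr}(M)$ in both $\lambda$ and (3).

*Proof.* Combine Theorem 2 with Proposition 1 or 2. For a deterministic $V$ we have $\mathbb E\hat\tau(V)=\tau(V)$, and we take the infimum over $V$. ∎

**Corollary 2 (Optimality for every kernel and input distribution).** Fix $k$, $P_X$ and $\beta\in(0,1)$. Suppose that some label-free subspaces $\mathcal W_n$ of dimension $O(n^\beta)$ satisfy $\mathcal E(\mathcal W_n)=O(n^{-1/2})$. Then, for the $p$-SC sketch with $s=\lceil n^\beta\rceil$ and $p=1/\sqrt{ns}$, the excess risk in (3) is $O(n^{-1/2})$. This holds for every loss and every law of $Y$ given $X$ satisfying Assumption 2.

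*Proof.* By (1) and monotonicity, $\rho_r=O(r^{-1/(2\beta)})$. By (2), $\tau_r/\sqrt r=O(r^{-1/(2\beta)})$. Apply (3) with $r=\lfloor s/C_0\rfloor$. ∎

**Computational property of $p$-SC sketches.** The decomposition trick of El Ahmad et al. (2023), which deletes the null columns of $S$, depends only on the $B_{ij}$ and applies unchanged. For $p=1/\sqrt{ns}$, the sketch has on average $\sqrt{ns}$ nonzero entries, and at most as many nonzero columns. Multiplying it with the Gram matrix then takes $O(n\sqrt{ns})$ operations and kernel evaluations in expectation. This is subquadratic whenever $s=o(n)$.

**Remark 1 (The density is sharp).** Let $np\ge1$ and $r=\lfloor s/C_0\rfloor\ge1$. Take $r$ points of mass $1/(2nps)$ each, let $k(x,x')=\mathbb 1\{x=x'\}$ on these points, and let $k$ vanish elsewhere. Then $\tau_r=0$. Each point is missed by all nonzero columns with probability at least $1/2$. The function equal to $r^{-1/2}$ on these points therefore gives
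$$\mathcal E(\mathcal H_S)\ge\frac{\sqrt r}{4nps}\ge\frac{c}{np\sqrt s}.$$
Thus the term $\sqrt\kappa/(np)$ in Theorem 2 cannot be improved.

**Related works.** The closest guarantees are spectral. El Ahmad et al. (2023) require $s\gtrsim d_n/p^2$, where $d_n$ is the statistical dimension. In that regime $sp\gtrsim1$, so a constant fraction of the columns is read. Della Vecchia et al. (2021, 2024) reach the rate $n^{-1/2}$ with about $d_{\rm eff}\log n$ landmarks drawn from ridge leverage scores. Here $d_{\rm eff}=\sum_j\mu_j/(\mu_j+\kappa/n)$, and the $\mu_j$ are the eigenvalues of the covariance operator.

Corollary 1 never needs more rows than this, up to constants. Indeed, Jensen's inequality gives $\tau_r^2\le\sum_{j>r}\mu_j$. At most $2d_{\rm eff}$ eigenvalues exceed $\kappa/n$, and the others sum to at most $2\kappa d_{\rm eff}/n$. So $s=O(d_{\rm eff}+\log n)$ always suffices, and Section 4 shows that far fewer rows may do.

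For quadratic errors, the Gaussian reference is well founded. Hinrichs et al. (2021) bound the $L^2$ radius of Gaussian information by a tail of the spectrum, and Theorem 2 is a sparse $L^1$ counterpart of their bound. Epperly and Webber (2026) prove that rotation-invariant sketches are minimax optimal for the trace error of the Nyström approximation.

Cauchy matrices are a classical tool for $\ell_1$ problems (Indyk, 2006; Sohler and Woodruff, 2011), and very sparse heavy-tailed projections appear in Li (2007). Song et al. (2017) use the row span of a Cauchy sketch for entrywise $\ell_1$ low-rank approximation, with factors that grow with the rank. Minimizing $\hat\tau$ is the sum-of-distances subspace problem, which Feng et al. (2021) address with data-dependent sampling. We are not aware of an earlier bound like Theorem 2, or of an oblivious sketch shown to have the property of Corollary 2.

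## 4 Comparison with Standard Sketches

We now show that the usual sketches do not have this property.

### 4.1 Gaussian kernel with Student inputs

**Theorem 3.** Let $k(x,x')=e^{-(x-x')^2/2}$ on $\mathbb R$, and let $X$ follow a Student law with $\nu>0$ degrees of freedom.

1. A $p$-SC sketch with $O(n^{2/(2+4\nu)}\log n)$ rows has excess risk $O(n^{-1/2})$ in (3).
2. For every $0<\beta<2/(2+3\nu)$, there is $\eta>0$ such that the Gaussian sketch with $\lceil n^\beta\rceil$ rows has $\mathcal E(\mathcal H_S)=\Omega(n^{-1/2+\eta})$.

*Proof sketch.* Local Taylor expansions bound $\tau_r$. For the second claim, the target is a small oscillating function near the origin. Fitting it with Gaussian rows takes large coefficients, which create a larger error in the tails of $P_X$. ∎

### 4.2 An exponential gap

One might hope to repair light-tailed sketches by tuning $p$, or by computing the spectrum exactly. Neither is enough.

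**Theorem 4.** For all large enough $n$ and all $1\le s\le n^{1/8}$, there are a kernel with $\kappa=1$ and an input distribution with the following properties.

1. We have $\tau_2\le n^{-1/2}$. Hence a $p$-SC sketch with $O(\log n)$ rows has excess risk at most $CLR/\sqrt n$ in (3).
2. Each of the following sketches, with at most $s$ rows, satisfies
$$\mathcal E(\mathcal H_S)\ge\frac c{\sqrt n}\left(\frac{n^{1/8}}s\right)^{4/5}:$$
   - $p$-SR and $p$-SG sketches, for any $p\in(0,1]$;
   - uniform sub-sampling;
   - i.i.d. sampling from exact ridge leverage scores, for any ridge parameter;
   - the leading eigenvectors of the Gram matrix.

*Proof sketch.* The kernel is diagonal, and only two points matter: a frequent point with a small feature, and a rare point with a large feature. Very sparse sketches miss the rare point. We add decoy points whose total $L^1$ contribution is negligible, but whose eigenvalues exceed that of the frequent point. They hide it from all the other methods. ∎

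## 5 Conclusion

For generic Lipschitz losses, the necessary sketch size is governed by the $L^1$ widths of the RKHS ball. Sparsified Cauchy sketches attain the corresponding exponent without looking at the data, whereas Gaussian and spectral methods can miss it by a wide margin.

Our optimality statements concern the number of rows rather than the total running time. They are also worst-case over Lipschitz losses, and do not cover the faster rates available for smooth losses. The constants are large and have not been optimized, and the behavior of these sketches at practical sample sizes remains to be tested.

## A Technical Proofs

We use three standard facts.

**(F1)** If $A_1,\dots,A_m$ are independent square-integrable random vectors in a Hilbert space, symmetrization and contraction give
$$\mathbb E\sup_{\|f\|\le1}\sum_i\big(\mathbb E|\langle A_i,f\rangle|-|\langle A_i,f\rangle|\big)\le2\Big(\sum_i\mathbb E\|A_i\|^2\Big)^{1/2}.$$

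**(F2)** Linearly independent vectors $v_1,\dots,v_m$ have dual vectors $u_1,\dots,u_m$ such that $\langle u_i,v_l\rangle=\mathbb 1\{i=l\}$ and $\|u_i\|^{-1}=\operatorname{dist}(v_i,\operatorname{span}(v_l)_{l\ne i})$.

**(F3)** The nuclear and Hilbert–Schmidt norms satisfy $\|AB\|_*\le\|A\|_{\rm HS}\|B\|_{\rm HS}$.

### A.1 Proof of Propositions 1 and 2

Let $\bar f$ be obtained by projecting each component $f_l$ onto $\mathcal H_S$, and let
$$\Delta=\sup_h\Big[\mathcal R(h)-\mathcal R_n(h)-\frac\lambda2\|h\|^2\Big],$$
where the supremum is over the whole RKHS. By the definition of $\tilde f_s$ and $\|\bar f\|\le\|f\|$,
$$\mathcal R(\tilde f_s)\le\Delta+\mathcal R_n(f)+\frac Ln\sum_j\|f(x_j)-\bar f(x_j)\|_2+\frac\lambda2\|f\|^2 .$$

In the scalar case, the third term is at most $L\|f\|\hat\rho(\mathcal H_S)$. In general, let $u_l=f_l-\Pi_{\mathcal H_S}f_l$ and let $g$ be standard Gaussian in $\mathbb R^d$. Since $\sum_lg_lu_l\perp\mathcal H_S$,
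$$\frac1n\sum_j\|u(x_j)\|_2=\sqrt{\frac\pi2}\;\mathbb E_g\frac1n\sum_j\Big|\sum_lg_lu_l(x_j)\Big|\le\sqrt{\frac\pi2}\;\hat\rho(\mathcal H_S)\|f\|.$$
This bounds the third term, because $f-\bar f=M^{1/2}u$.

It remains to bound $\mathbb E\Delta$. Symmetrization with Rademacher signs $\sigma_j$ gives
$$\mathbb E\Delta\le\mathbb E\sup_h\Big[\frac2n\sum_j\sigma_j\ell(h(x_j),y_j)-\frac\lambda2\|h\|^2\Big].$$
We use the contraction argument of Maurer (2016). With $L'=L\sqrt{\pi/2}$, any functional $\Psi$ satisfies
$$\begin{aligned}2\,\mathbb E\sup_h[\Psi(h)+\sigma\ell(h(x),y)]&\le\sup_{h,h'}\big[\Psi(h)+\Psi(h')+L'\,\mathbb E|\langle g,h(x)-h'(x)\rangle|\big]\\&\le2\,\mathbb E\sup_h[\Psi(h)+L'\langle g,h(x)\rangle].\end{aligned}$$
In the last step the absolute value is dropped by symmetry in $h,h'$. Applying this for each $j$ and maximizing the resulting quadratic in $h$, we get
$$\mathbb E\Delta\le\frac1{2\lambda}\,\mathbb E\Big\|\frac{2L'}n\sum_j\mathcal K(\cdot,x_j)g_j\Big\|^2\le\frac{\pi L^2\kappa\operatorname{Tr}(M)}{\lambda n}.\qquad∎$$

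### A.2 Proof of Theorem 1

The tools in this proof come from the local theory of Banach spaces, see Pisier (1989). We need the following result, which holds because $L^1$ has cotype 2.

**Lemma 1 (Figiel et al., 1977).** There is a universal $c_0>0$ such that every $N$-dimensional subspace of an $L^1$ space contains a subspace of dimension at least $c_0N$ carrying a Euclidean norm $|\cdot|$ with $\|\cdot\|_1\le|\cdot|\le2\|\cdot\|_1$.

*Proof of (1).* Let $N=\lceil4/c_0\rceil s$ and assume $\rho_N>0$. The bounded set
$$\mathcal Z=\{\mathbb E[g(X)\phi(X)]:|g|\le1\}$$
satisfies $\|f\|_1=\sup_{v\in\mathcal Z}\langle f,v\rangle$. Hence $\rho(V)=\sup_{v\in\mathcal Z}\operatorname{dist}(v,V)$.

Choose $v_1,\dots,v_N\in\mathcal Z$ spanning a parallelepiped of at least half the supremal volume, which is positive. Replacing $v_i$ by any element of $\mathcal Z$ can at most double this volume. So each $v_i$ is at distance at least $\rho_N/2$ from the span of the others. Let $u_i$ be the dual vectors from (F2), and set $Ua=\sum_ia_iu_i$ for $a\in\mathbb R^N$. Then
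$$\|U\|_{\rm HS}\le2\sqrt N/\rho_N,\qquad\|Ua\|_1\ge\max_i|\langle Ua,v_i\rangle|=\|a\|_\infty .$$

Lemma 1 gives a subspace $F\subset\mathbb R^N$ of dimension $m\ge c_0N\ge4s$, with a Euclidean norm such that $\|Ua\|_1\le|a|\le2\|Ua\|_1$. Each coordinate functional has norm at most one on $(F,|\cdot|)$. So the inclusion $J:(F,|\cdot|)\to\ell_2^N$ has $\|J\|_{\rm HS}\le\sqrt N$, and (F3) yields $\|UJ\|_*\le2N/\rho_N$.

At least $m/2$ singular values of $UJ$ are therefore at most $4/(c_0\rho_N)$. We obtain a subspace $E\subset\mathcal H$ of dimension $2s$ on which
$$\|f\|_1\ge b\|f\|,\qquad b=c_0\rho_N/8 .$$

Draw $f$ uniformly from $\{f\in E:\|f\|_1\le b\}$, a subset of the unit ball of $\mathcal H$. Fix $W\subset L^1(P_X)$ of dimension at most $s$, and let $\varepsilon=1/160$. In the rest of this proof, distances are in $L^1$.

The ball of radius $2b$ in $W$ has an $\varepsilon b$-net of size at most $(5/\varepsilon)^s$. If $f$ is within $\varepsilon b$ of $W$, it is within $2\varepsilon b$ of a net point. The elements of $E$ that close to a given point lie in a ball of $E$ of radius $4\varepsilon b$, which has probability at most $(4\varepsilon)^{2s}$. So $f$ is within $\varepsilon b$ of $W$ with probability at most $(80\varepsilon)^s\le1/2$.

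The law of $\mathcal W$ does not depend on $f$. Averaging over it gives $\mathcal E(\mathcal W)\ge b/320$. ∎

*Proof of (2).* Take any subspaces $V_m$ with $\dim V_m\le2^mr$ and $\sum_m\sqrt{2^mr}\,\rho(V_m)<\infty$. Let $W_m=V_0+\dots+V_m$, and let $E_m$ be the orthogonal complement of $W_m$ in $W_{m+1}$.

A function orthogonal to all the $V_m$ vanishes almost surely, since $\rho(V_m)\to0$. By separability, $\phi(X)$ lies almost surely in the closure of $\bigcup_mW_m$. Hence
$$\tau(V_0)\le\sum_m\mathbb E\|\Pi_{E_m}\phi(X)\|.$$
Let $g$ be a standard Gaussian vector of $E_m$. Since $g\perp V_m$ and $\dim E_m\le2^{m+1}r$,
$$\mathbb E\|\Pi_{E_m}\phi(X)\|=\sqrt{\pi/2}\;\mathbb E\|g\|_1\le\sqrt{\pi/2}\,\sqrt{2^{m+1}r}\;\rho(V_m).$$
Summing and taking the infimum over the $V_m$ proves (2). ∎

### A.3 Proof of Theorem 2

We start with a probabilistic lemma and a deterministic one.

**Lemma 2.** Let $w_1,\dots,w_n\in\mathcal H$ and $\theta=p\sum_j\|w_j\|$. Let $Z=\sum_jB_j\xi_jw_j$, where $(B_j\xi_j)_j$ is a row of a $p$-SC sketch.

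1. For every $t>0$, $\mathbb P(\|Z\|>t)\le3\theta/t$.
2. If $\theta\ge\max_j\|w_j\|$, then $\mathbb P(\|Z\|\ge\theta/10)\ge1/50$.

*Proof.* We may assume $\theta>0$. Let $g$ be an independent standard Gaussian vector in the span of the $w_j$, and let $Q=\sum_jB_j|\langle g,w_j\rangle|$. Integrating $e^{i\langle g,Z\rangle/t}$ first in $g$, or first in $\xi$, gives
$$\mathbb E\big[1-e^{-\|Z\|^2/(2t^2)}\big]=\mathbb E\big[1-e^{-Q/t}\big].\tag{4}$$
The left side is at least $(1-e^{-1/2})\,\mathbb P(\|Z\|>t)$. The right side is at most $\mathbb EQ/t=\sqrt{2/\pi}\,\theta/t$. This proves the first claim.

For the second, $\mathbb EQ^2\le\theta^2+p\sum_j\|w_j\|^2\le2\theta^2$. The Paley–Zygmund inequality gives $\mathbb P(Q\ge\theta/\sqrt{2\pi})\ge1/(4\pi)$. At $t=\theta$, the right side of (4) is thus at least $(1-e^{-1/\sqrt{2\pi}})/(4\pi)\ge1/40$. The left side is at most $\mathbb P(\|Z\|\ge\theta/10)+1/200$. ∎

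**Lemma 3.** Let $\dim V\le r$ and $a\ge0$. In any finite family $(z_i)$, at most $2r$ indices $i$ satisfy both
$$\operatorname{dist}(z_i,V)\le a\qquad\text{and}\qquad\operatorname{dist}(z_i,\operatorname{span}(z_l)_{l\ne i})>2a.$$

*Proof.* Keep only these indices, and let $m$ be their number. The corresponding vectors are linearly independent, which settles the case $a=0$. For $a>0$, their dual vectors satisfy $\|u_i\|\le1/(2a)$.

The matrix $A=(\langle u_i,\Pi_Vz_l\rangle)_{i,l}$ has rank at most $r$, so $\|I_m-A\|_*\ge m-r$. On the other hand, $I_m-A=(\langle u_i,z_l-\Pi_Vz_l\rangle)_{i,l}$. By (F3), its nuclear norm is at most $\frac{\sqrt m}{2a}\cdot a\sqrt m=m/2$. Hence $m\le2r$. ∎

#### A.3.1 First half of the rows: the mean residual

Let $m=\lfloor s/4\rfloor$ and $\mathcal H_i=\operatorname{span}(z_1,\dots,z_i)$. Set
$$\theta_i=np\,\hat\tau(\mathcal H_i),\qquad a=300\,np\,\hat\tau(V),\qquad F_i=\{\theta_i>\max(20a,\sqrt\kappa)\}.$$
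The events $F_i$ decrease with $i$. Define
$$J_i=\mathbb 1\{\operatorname{dist}(z_i,V)\le a,\ \operatorname{dist}(z_i,\mathcal H_{i-1})>2a\},\qquad N=\sum_{i=m+1}^{2m}J_i .$$

We first reveal the rows in increasing order. Lemma 2.1, applied to $w_j=\phi(x_j)-\Pi_V\phi(x_j)$, gives $\mathbb P(\operatorname{dist}(z_i,V)>a)\le1/100$. This is also true for $a=0$, since then $z_i\in V$.

Given $z_1,\dots,z_{i-1}$, on $F_{i-1}$, Lemma 2.2 applies to $w_j=\phi(x_j)-\Pi_{\mathcal H_{i-1}}\phi(x_j)$. It shows that $\operatorname{dist}(z_i,\mathcal H_{i-1})\ge\theta_{i-1}/10>2a$ with probability at least $1/50$. Hence, on $F_{i-1}$,
$$\mathbb P(J_i=1\mid z_1,\dots,z_{i-1})\ge1/100.$$
Successive conditioning yields
$$\mathbb E\big[2^{-N}\mathbb 1_{F_{2m}}\big]\le(1-1/200)^m.\tag{5}$$

We now reveal the indicators in decreasing order. This is backwards analysis (Seidel, 1993); see Cohen et al. (2015) for a related use in matrix sampling. The variables $J_{i+1},\dots,J_{2m}$ are invariant under permutations of $z_1,\dots,z_i$. By exchangeability and Lemma 3 applied to these $i$ vectors,
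$$\mathbb P(J_i=1\mid J_{i+1},\dots,J_{2m})\le2r/i.$$
Therefore
$$\mathbb E\,2^N\le(1+2r/m)^m\le e^{2r}.\tag{6}$$

By (5), (6) and the Cauchy–Schwarz inequality, and since $m\ge s/8$ and $r\le s/C_0$,
$$\mathbb P(F_{2m})\le e^{r-m/400}\le e^{-s/C_0}.$$
Outside $F_{2m}$, we have
$$\theta_{2m}\le6000\,np\,\hat\tau(V)+\sqrt\kappa.\tag{7}$$

#### A.3.2 Second half of the rows: the radius

This step adapts the small-ball method (Mendelson, 2015). Condition on the first $2m$ rows. Let $w_j=\phi(x_j)-\Pi_{\mathcal H_{2m}}\phi(x_j)$ and $T=24(\theta_{2m}+\sqrt\kappa)$. For a new row, set
$$Z=\sum_jB_j\xi_jw_j,\qquad\bar Z=Z\,\mathbb 1\{\|Z\|\le T\}.$$
We claim that every $f\perp\mathcal H_{2m}$ satisfies
$$\mathbb E|\langle\bar Z,f\rangle|\ge\frac p8\sum_j|f(x_j)|.\tag{8}$$

Let $\theta_B=\sum_jB_j\|w_j\|$ and $\eta_B=\sum_jB_j|f(x_j)|$. Given $B$, the variable $\langle Z,f\rangle$ is Cauchy with scale $\eta_B$. Its modulus is thus at least $\eta_B$ with probability at least $1/2$. If $\theta_B\le T/12$, Lemma 2.1 with $p=1$ gives $\mathbb P(\|Z\|>T\mid B)\le1/4$. Therefore
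$$\mathbb E|\langle\bar Z,f\rangle|\ge\frac14\,\mathbb E\big[\eta_B\mathbb 1\{\theta_B\le T/12\}\big]=\frac p4\sum_j|f(x_j)|\;\mathbb P(\theta_B\le T/12\mid B_j=1).$$
Since $\mathbb E[\theta_B\mid B_j=1]\le\theta_{2m}+\sqrt\kappa=T/24$, Markov's inequality proves (8).

Let $\bar Z_1,\dots,\bar Z_t$ come from the remaining $t=s-2m\ge s/2$ rows. If $f\perp\mathcal H_S$, then $\langle\bar Z_i,f\rangle=0$ for all $i$. So (8) implies
$$\frac{np}8\,\hat\rho(\mathcal H_S)\le\Delta:=\sup_{\|f\|\le1}\frac1t\sum_{i\le t}\big(\mathbb E|\langle\bar Z_i,f\rangle|-|\langle\bar Z_i,f\rangle|\big).$$
By (F1), $\mathbb E\Delta\le2T/\sqrt t$. By the bounded differences inequality, $\Delta\le\mathbb E\Delta+T\sqrt{\log(1/\delta)/(2t)}$ with probability at least $1-\delta$.

Outside $F_{2m}$, (7) gives $T/(np\sqrt t)\le C\Gamma$. On $F_{2m}$, we use $\hat\rho(\mathcal H_S)\le\sqrt\kappa$. Both claims follow. ∎

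### A.4 Proof of Theorem 3

We only use that the density of $X$ satisfies $\varrho(x)\asymp(1+|x|)^{-1-\nu}$. Implicit constants may depend on $\nu$ and $\beta$.

*First claim.* For each integer $j$, the functions
$$e_{j,l}(x)=(x-j)^le^{-(x-j)^2/2}/\sqrt{l!},\qquad l\ge0,$$
form an orthonormal basis of $\mathcal H$ (Steinwart and Christmann, 2008, Section 4.4). Let $V$ be spanned by the $e_{j,l}$ with $|j|\le t$ and $l<m$. If $|x-j|\le1/2$ for such a $j$, then $\operatorname{dist}(\phi(x),V)^2\le\sum_{l\ge m}4^{-l}$. Hence
$$\tau(V)\le2^{1-m}+\mathbb P(|X|>t).$$
Take $t=\lceil n^{1/(1+2\nu)}\rceil$ and $m=\lceil\nu\log_2t\rceil$. Then $\tau(V)\lesssim t^{-\nu}$, and Corollary 1 with $r=(2t+1)m$ gives an excess risk $O(t^{-\nu-1/2}+n^{-1/2})=O(n^{-1/2})$.

*Second claim.* Write $S=G/\sqrt n$, where $G$ is standard Gaussian with $s=\lceil n^\beta\rceil$ rows. Choose $\eta\in(0,1/2)$ such that
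$$(2-3\eta)(1/2-\eta)>\beta(2+3\nu)/2.\tag{9}$$
Set $\varepsilon=n^{-1/2+\eta}$, define $\omega>0$ by $\varepsilon=e^{-\omega^2/(4-2\eta)}$, and let
$$\psi(x)=\cos(\omega x)e^{-\eta x^2/2},\qquad u(x)=\int k(x,y)\psi(y)\,dy.$$
The Fourier expression of the RKHS norm and Gaussian integration give
$$\|\psi\|^2\lesssim\int e^{-(\zeta-\omega)^2/\eta+\zeta^2/2}\,d\zeta\lesssim e^{\omega^2/(2-\eta)}=\varepsilon^{-2},$$
$$\|u\|_\infty\le\sqrt{2\pi}\,e^{-\omega^2/(2+2\eta)}\lesssim\varepsilon^{2-3\eta}.$$
Thus $f=c_1\varepsilon\psi$ lies in the unit ball for a small constant $c_1$.

*Fitting $f$ takes large coefficients.* Suppose that $h=\sum_i\gamma_iz_i$ satisfies $\|f-h\|_1\le c_2\varepsilon$. Then $\|h\|_1\lesssim\varepsilon$. Moreover, $\int\psi^2\ge1$ and $|\psi|\lesssim\varrho$. So for $c_2$ small enough,
$$\varepsilon\lesssim\int h\psi=\langle\gamma,Su^X\rangle,\qquad u^X=(u(x_j))_{j\le n}.$$
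By Markov's inequality, $\|Su^X\|_2^2\le8s\|u\|_\infty^2$ with probability at least $7/8$. On this event,
$$\|\gamma\|_2\gtrsim\varepsilon^{-1+3\eta}/\sqrt s.\tag{10}$$

*Large coefficients are costly in the tail.* Let $I=[t,2t]$ with $t=As$, where $A$ is a large integer constant. For $a\in\mathbb R^n$, define
$$N(a)=\int_I\Big|\frac1{\sqrt n}\sum_ja_jk(x,x_j)\Big|\,dx,\qquad\Lambda^2=\frac1n\sum_j\Big(\int_Ik(x,x_j)\,dx\Big)^2 .$$
Then $N$ is a seminorm with $N(a)\le\Lambda\|a\|_2$. For any such seminorm and a standard Gaussian vector $g\in\mathbb R^n$, the inequality of Gordon (1985) states that
$$\mathbb E\min_{\|\gamma\|_2=1}N(G^\top\gamma)\ge\mathbb EN(g)-\Lambda\sqrt s .$$
We apply it conditionally on the inputs. The minimum is $\Lambda$-Lipschitz in $G$. By Gaussian concentration, it exceeds $\mathbb EN(g)-4\Lambda\sqrt s$ with probability at least $7/8$.

We now bound the two terms. First,
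$$\mathbb E\Lambda^2\le\sqrt{2\pi}\int_I\mathbb Ek(x,X)\,dx\lesssim t^{-\nu},$$
so $\Lambda\lesssim t^{-\nu/2}$ with probability at least $7/8$.

Second, $\beta(1+\nu)<1$, so $nt^{-1-\nu}$ grows polynomially in $n$. By Chernoff's bound, for large $n$ and with probability at least $7/8$, each of the $t$ unit cells of $I$ contains $\gtrsim nt^{-1-\nu}$ inputs. In that case,
$$\mathbb EN(g)=\sqrt{\frac2\pi}\int_I\Big(\frac1n\sum_jk(x,x_j)^2\Big)^{1/2}dx\gtrsim t^{(1-\nu)/2}.$$
The constants in these two estimates do not depend on $A$. For $A$ large enough, we obtain $N(G^\top\gamma)\gtrsim s^{(1-\nu)/2}\|\gamma\|_2$ for all $\gamma$.

*Conclusion.* The four events hold together with probability at least $1/2$. Since $\varrho\gtrsim s^{-1-\nu}$ on $I$, (10) then gives
$$\varepsilon\gtrsim\|h\|_1\gtrsim s^{-1-\nu}N(G^\top\gamma)\gtrsim s^{-(2+3\nu)/2}\,\varepsilon^{-1+3\eta}.$$
This contradicts (9) for large $n$. So with probability at least $1/2$ no such $h$ exists, and $\mathcal E(\mathcal H_S)\ge c_2\varepsilon/2$. ∎

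### A.5 Proof of Theorem 4

Adding rows enlarges $\mathcal H_S$, so we may consider sketches with exactly $s$ rows. Set
$$\varepsilon=n^{-2/5}s^{-4/5},\qquad C_1=51200,\qquad D=C_1s,\qquad w=2s\varepsilon,\qquad b=\frac1{Dw\sqrt n}.$$
Then $ns^2\varepsilon^{5/2}=1$, $\varepsilon\ge n^{-1/2}$, $s^2\varepsilon\le n^{-1/4}$ and $b\le1$. We use the kernel $k(x,x')=b_x^2\mathbb 1\{x=x'\}$ on the following points.

| Point $x$ | Mass | $b_x$ |
|---|---|---|
| frequent point $0$ | $1-\varepsilon-Dw$ | $\varepsilon$ |
| rare point $\star$ | $\varepsilon$ | $1$ |
| decoys $1,\dots,D$ | $w$ each | $b$ |

For large $n$, the point $0$ has mass at least $1/2$. The span of $\phi(0)$ and $\phi(\star)$ gives $\tau_2\le Dwb=n^{-1/2}$, which is the first claim.

For the second, we must show that $\mathcal E(\mathcal H_S)\ge c\varepsilon$. Let $f(0)=\varepsilon/2$, $f(\star)=1/2$, and $f=0$ on the decoys, so that $\|f\|^2=1/2$. Let $n_x$ be the number of inputs equal to $x$, and let $\Omega$ be the event that $nw/2\le n_x\le2nw$ for all decoys. By Chebyshev's inequality,
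$$\mathbb P(\Omega^c)\le\frac{4D}{nw}\le\frac{2C_1}{\sqrt n}.$$

*Uniform sub-sampling, and $p$-SR or $p$-SG sketches with $nps\varepsilon<1/2$.* By a union bound, with probability at least $1/2$ no nonzero column corresponds to an input equal to $\star$. All functions in $\mathcal H_S$ then vanish at $\star$, and their error is at least $\varepsilon/2$.

*Leverage scores and leading eigenvectors.* The nonzero eigenvalues of the Gram matrix divided by $n$ are $\hat\mu_x=b_x^2n_x/n$. The corresponding eigenvectors are supported on the copies of $x$. On $\Omega$, for large $n$, every decoy satisfies
$$\hat\mu_x\ge\frac{b^2w}2=\frac{\varepsilon^2}{4C_1^2\sqrt{s^2\varepsilon}}>\varepsilon^2\ge\hat\mu_0 .$$
So the $s$ leading eigenvectors ignore the point $0$.

For a ridge parameter $\alpha$, the leverage scores of the copies of $x$ sum to $\hat\mu_x/(\hat\mu_x+\alpha)$. Each draw thus selects $0$ with probability at most $1/D$, and all $s$ draws miss it with probability at least $1-1/C_1$. In both cases the functions in $\mathcal H_S$ vanish at $0$, and their error is at least $\varepsilon/4$.

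*$p$-SR or $p$-SG sketches with $nps\varepsilon\ge1/2$.* Here $npw\ge1$. Condition on inputs in $\Omega$, and scale the nonzero entries to have unit variance. Let $A_x=\sum_{j:x_j=x}S_{:j}\in\mathbb R^s$. The function $h=\sum_i\gamma_iz_i$ takes the values
$$h(x)=b_x^2\langle\gamma,A_x\rangle.$$

The vectors $A_x$ are independent, with independent symmetric coordinates. For a decoy, each coordinate has variance $v_x=pn_x\in[npw/2,\,2npw]$ and fourth moment at most $3v_x+3v_x^2\le9v_x^2$. For a unit vector $\gamma$, the variable $\langle\gamma,A_x\rangle$ also has variance $v_x$ and fourth moment at most $9v_x^2$. Hölder's inequality gives
$$\mathbb E|\langle\gamma,A_x\rangle|\ge\sqrt{v_x}/3\ge\sqrt{npw}/5.$$
By (F1) and Markov's inequality, with probability at least $7/8$, for all $\gamma$,
$$\sum_{x=1}^D|\langle\gamma,A_x\rangle|\ge\Big(\frac D5-16\sqrt{2Ds}\Big)\sqrt{npw}\,\|\gamma\|_2=\frac D{10}\sqrt{npw}\,\|\gamma\|_2 .$$
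Also, $\|A_0\|_2^2\le8nps$ with probability at least $7/8$.

Suppose that both events hold, and let $h\in\mathcal H_S$. If $|h(0)|\le\varepsilon/4$, then $\|f-h\|_1\ge\varepsilon/8$. Otherwise $\|\gamma\|_2\ge1/(4\varepsilon\sqrt{8nps})$, and the decoys give
$$\|f-h\|_1\ge wb^2\cdot\frac{D\sqrt{npw}}{40\,\varepsilon\sqrt{8nps}}=\frac1{160\,C_1\,ns^2\varepsilon^{3/2}}=\frac\varepsilon{160\,C_1}.$$

In every case, with probability bounded below by a universal constant, all elements of $\mathcal H_S$ are at $L^1$ distance at least $c\varepsilon$ from $f$. Since $\varepsilon=n^{-1/2}(n^{1/8}/s)^{4/5}$, the proof is complete. ∎
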